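# Label propagation on any graph as an average over trees of pre-defined groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work concerns the propagation of labels on a connected weighted graph by minimisation of the Laplacian quadratic form. A usual way to speed it up is to group the nodes beforehand and to assume that the result is nearly constant on each group. We show that no such assumption is needed if the groups are nested and random. First, we prove that every such graph with $n$ nodes admits a random tree, containing $O(\log n)$ copies of each node, with the following property. For every set of labelled nodes, the propagated signal is exactly the expectation of the piecewise constant signal obtained by giving each node the label of its nearest labelled ancestor. The order $\log n$ is optimal, and the result also holds for strongly connected directed graphs. Second, for undirected graphs with polynomially bounded weights, we build a tree with $O(\log^2 (n/\delta))$ copies of each node and bias at most $\delta$ in nearly linear time, up to a factor $1/\delta$. Finally, we use these trees for interactive propagation. After preprocessing, one can add a label, remove a label, or read the result at any node to additive accuracy $\epsilon$ in worst-case time $\epsilon^{-2}$ times a polylogarithmic factor. The accuracy holds with high probability for any labelling chosen independently of the trees.

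## 1. Introduction

In interactive image editing, a user marks some pixels and these marks are extended to the whole image through a similarity graph $\mathcal G$. The standard extension is the smoothest signal on $\mathcal G$ that agrees with the marks [3, 4]. The graph is known in advance, whereas the marks change at every interaction. One would thus like to do all the expensive work before the user starts.

Puy and Pérez [1] studied this problem with the nodes divided into pre-defined groups, such as superpixels. They asked which groups the user should label, and how to obtain the result quickly. Building on [2], they gave sampling guarantees for bandlimited signals and a decoder with one unknown per group. The guarantee for this decoder assumes that the signal is nearly constant on each group. This leaves a basic question open: can one always define the groups in advance, so that they suit whatever the user does afterwards?

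Several partial answers exist. One can precompute eigenvectors of the Laplacian [5], or a coarse graph that preserves them [6]. The quality of the result then depends on the spectrum and on the signal. Random spanning forests express the propagated signal exactly as an average of piecewise constant signals [7, 8]. This is the closest earlier representation to ours, but the forests are rooted at the labelled nodes, so their distribution changes with these nodes. In the field of dynamic algorithms, Durfee *et al.* [9] store random walks stopped at a random set of terminals. On unweighted graphs of bounded degree, they maintain solutions of Laplacian systems in time about $n^{11/12}$ per operation, with an error measured in energy norm. Later works develop these ideas for flows [10], for effective resistances [11] and for random walks on expanders [12]. Those structures allow the edges to change, which ours does not.

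In this paper, we show that a single partition cannot do the job efficiently, but that one random family of nested groups does it exactly, on every graph and for all labellings at once. We are not aware of an earlier representation of this kind, nor of an earlier method that propagates changing labels on arbitrary graphs, with an entrywise guarantee, in polylogarithmic worst-case time.

### 1.1. Contributions

First, we prove that the random walks started from all the nodes can be merged into one tree in which no node appears more than $O(\log n)$ times. The order in which each walk discovers the nodes keeps its exact distribution (Theorem 2.5). Label propagation on $\mathcal G$ is then the average of a trivial propagation on this tree.

Second, we prove two lower bounds. The order $\log n$ cannot be improved (Theorem 2.6). Furthermore, with $m$ labelled nodes and a small fixed accuracy $\epsilon$, a single partition may need $m^{\Omega(1/\epsilon^2)}$ groups (Proposition 2.7). In contrast, an average over $O(\epsilon^{-2}\log n)$ partitions needs only $O(\epsilon^{-2}m\log n)$ groups in each (Theorem 3.1).

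Third, we construct such trees in nearly linear time for undirected graphs, at the price of a small bias and of one more logarithmic factor (Theorem 4.3). The walks can be much too long to simulate, so we replace them with compressed ones. The main technical step is to show that this compression preserves hitting probabilities node by node, and not only in energy norm.

Finally, we obtain a decoder whose cost per edit and per displayed node is polylogarithmic in $n$ (Corollary 4.4).

Several of our tools are borrowed. Lemma 2.3 is a case of the theorem of Jiang, Munagala and Wang on stable committees in voting [13], and we follow their argument. Stopping at sparser and sparser sets is familiar from distance sketches [14], and trees with several copies of each node are used for distances in [15]. The fast construction uses repeated squaring [16], path sampling as in [17], and a martingale view of sparsification [18]. Lemma B.2 is close in spirit to the localisation of electrical flows [19].

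### 1.2. Applications

Problem (1) below is the full-resolution decoder used in the segmentation experiments of [1]. It is also random walker segmentation [4] and harmonic semi-supervised learning [3]. Our trees return a labelled *node*, so the same trees serve for several classes or for colours.

The regularised decoder of [1, 2] is covered too when the penalty is the combinatorial Laplacian. Suppose that $s$ groups are drawn with probabilities $p_\ell$, and that the group $\mathcal N_\ell$ is drawn $a_\ell$ times. This decoder minimises
$$\sum_\ell \frac{a_\ell}{p_\ell}\sum_{v\in\mathcal N_\ell}(z(v)-y(v))^2+\gamma\, z^\intercal \mathsf L z,$$
where $y(v)$ is the mean of the measurements at $v$. Attach beforehand to each $v\in\mathcal N_\ell$ pendant nodes with edge weights $2^i/(\gamma p_\ell)$, for $0\le i\le\log_2 s$. An unlabelled pendant node has no effect. Giving the label $y(v)$ to those that correspond to the binary digits of $a_\ell$ turns this decoder into an instance of (1).

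### 1.3. Notations and definitions

The graph $\mathcal G=\{\mathcal V,\mathcal E,\mathsf W\}$ is connected, undirected and weighted, with $n\ge2$ nodes. Its degree matrix is $\mathsf D$ and its Laplacian is $\mathsf L:=\mathsf D-\mathsf W$. A *labelling* is a pair $(\mathcal S,y)$ with $\emptyset\ne\mathcal S\subseteq\mathcal V$ and $y\in[0,1]^{\mathcal S}$.

**Definition 1.1 (Propagation).** The propagation $x^*$ of $(\mathcal S,y)$ is the solution of
$$\min_{z\in\mathbb R^{n}} z^\intercal\mathsf Lz\quad\text{subject to}\quad z(v)=y(v)\ \text{ for all } v\in\mathcal S. \tag{1}$$

Let $(X_t)_{t\ge0}$ be the random walk with transition matrix $\mathsf D^{-1}\mathsf W$. We write $\mathbb P_u$ and $\mathbb E_u$ when it starts at $u$, and set $\tau_{\mathcal S}:=\min\{t\ge0: X_t\in\mathcal S\}$, with $\tau_\emptyset=\infty$. It is classical that
$$x^*(u)=\mathbb E_u\, y(X_{\tau_{\mathcal S}}). \tag{2}$$
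For a strongly connected directed graph, we take (2) as the definition. All upper bounds in Sections 2 and 3 hold in this case too, with the same proofs. Note that $x^*$ is also the propagation of its own values on any set containing $\mathcal S$.

The letters $c$ and $C$ denote positive absolute constants, which may change from line to line. The indicator vectors of a node and of a set are $\mathbf 1_v$ and $\mathbf 1_{\mathcal Q}$. In running times, operations on real numbers and random draws have unit cost.

## 2. Propagation using trees of groups

In this section, we define our trees and show that they represent all propagations.

### 2.1. Grouping the nodes

We keep the word *node* for $\mathcal G$ and use *vertex* for trees.

**Definition 2.1 (Copy tree).** A copy tree $\mathcal T$ is a rooted tree in which every vertex but the root is a copy of a node of $\mathcal G$. Each node $u$ has a distinguished copy, its *entry*, and the path from this entry to the root contains a copy of every node. The first occurrences along this path define an ordering $\sigma_u$ of $\mathcal V$. The *multiplicity* of $\mathcal T$ is the largest number of copies of a node.

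Given a labelling, we define
$$x^{\mathcal T}(u):=y(\text{first element of }\mathcal S\text{ in }\sigma_u).$$
Each vertex of $\mathcal T$ defines a group, made of the nodes whose entries lie in its subtree. Two groups are either nested or disjoint. With multiplicity $\Delta$, labelling a node marks at most $\Delta$ vertices, and $u$ takes the label of the lowest marked vertex whose group contains it. The signal $x^{\mathcal T}$ is thus piecewise constant, with at most $\Delta|\mathcal S|$ pieces cut out by pre-defined groups.

A random copy tree has *bias at most* $\delta$ if $|\mathbb E\,x^{\mathcal T}(u)-x^*(u)|\le\delta$ for all labellings and all nodes $u$. By (2), zero bias is obtained by giving each node its own independent walk. The multiplicity is then $n$. To reduce it, the walks must merge early.

### 2.2. Choosing landmarks

We merge the walks at nodes that we call landmarks. The following quantity counts the walks that visit a node before they merge.

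**Definition 2.2 (Load).** For $\mathcal Q,\mathcal Z\subseteq\mathcal V$, the load of $v$ is
$$f_{\mathcal Q,\mathcal Z}(v):=\sum_{z\in\mathcal Q}\mathbb P_z(\tau_{\{v\}}<\tau_{\mathcal Z}).$$

A related notion appears in [10], under the name of congestion reduction. We view each trajectory as a voter who ranks the nodes by time of first visit. A set with small loads is then a stable committee.

**Lemma 2.3 (after [13]).** For every non-empty $\mathcal Q$ and every $r\ge1$, there is a non-empty set $\mathcal Z$ with $|\mathcal Z|\le r$ such that $f_{\mathcal Q,\mathcal Z}(v)\le48|\mathcal Q|/r$ for all $v$.

*Proof.* See Appendix A. ∎

This lemma already identifies nodes that are worth proposing to the user: editing them can imitate any other small set of edits.

**Corollary 2.4.** For every $r\ge1$, there is a set $\mathcal Z$ of at most $r$ nodes with the following property. For every labelling $(\mathcal S,y)$, the propagation $x'$ of the values of $x^*$ on $\mathcal Z$ satisfies $\frac1n\|x'-x^*\|_1\le48|\mathcal S|/r$.

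*Proof.* Apply Lemma 2.3 with $\mathcal Q=\mathcal V$. We have $x'(u)=\mathbb E_u\,x^*(X_{\tau_{\mathcal Z}})$ and $x^*(u)=\mathbb E_u\,x^*(X_{\tau_{\mathcal S\cup\mathcal Z}})$. The two stopping times agree unless a node of $\mathcal S$ is visited before $\mathcal Z$. Hence $\|x'-x^*\|_1\le\sum_{v\in\mathcal S}f_{\mathcal V,\mathcal Z}(v)$. ∎

### 2.3. Exact representation

A *list from $z$ to $\mathcal Z$* is a sequence of distinct nodes that starts at $z$ and ends at its first element in $\mathcal Z$. If $\mathcal Z=\emptyset$, it must contain all the nodes. A walk gives a list by recording its first visits.

Take sets $\mathcal Z_0=\mathcal V,\mathcal Z_1,\dots,\mathcal Z_H=\emptyset$, of which only the last is empty. For each $i<H$ and each $z\in\mathcal Z_i$, take a list from $z$ to $\mathcal Z_{i+1}$. We *glue* these lists into a copy tree by defining vertices $c(i,z)$ for $i=H-1,\dots,0$.

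- The elements of the list outside $\mathcal Z_{i+1}$ are copied, in order, into a chain whose lowest vertex is $c(i,z)$.
- This chain hangs from $c(i+1,z')$, where $z'$ is the last element of the list. It hangs from the root if $i=H-1$.
- If $z\in\mathcal Z_{i+1}$, the chain is empty and $c(i,z):=c(i+1,z)$.

In all cases $c(i,z)$ is a copy of $z$. The entry of $u$ is $c(0,u)$. We can now state our main theorem.

**Theorem 2.5 (Exact representation).** Every connected undirected, or strongly connected directed, weighted graph admits a random copy tree whose multiplicity is always at most $200\log_2 n$, and in which each $\sigma_u$ is distributed as the order of first visits of the random walk started at $u$. In particular,
$$x^*=\mathbb E\,x^{\mathcal T}\quad\text{for every labelling }(\mathcal S,y).$$

*Proof.* See Appendix A. ∎

The bound does not depend on the weights, the degrees, the spectrum or the number of labelled nodes. The tree has $O(n\log n)$ vertices even when $\mathcal G$ is dense.

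### 2.4. Two lower bounds

The logarithm is needed, even for two labelled nodes.

**Theorem 2.6.** For every $n=2^d\ge2$, there is an undirected graph with $n$ nodes for which the following holds. Any random copy tree satisfying $\mathbb E\,x^{\mathcal T}=x^*$ whenever $|\mathcal S|=2$ has multiplicity at least $1+\frac12\log_2n$ with probability at least $1/2$.

The averaging is needed as well.

**Proposition 2.7.** For all integers $b,d\ge2$, there are an unweighted graph and a set $\mathcal S$ of $m=bd$ nodes for which the following holds. For any partition into $N\le\frac14(m/4d)^{d/2}$ groups, there is $y\in\{0,1\}^{\mathcal S}$ such that
$$\frac1n\|z-x^*\|_2^2\ge\frac1{64d}$$
for every signal $z$ that is constant on each group.

*Proofs.* See Appendix A. ∎

Hence no decoder with one unknown per group of a fixed partition can reach, on all graphs, a small fixed root mean square error $\epsilon$ with fewer than $m^{\Omega(1/\epsilon^2)}$ groups.

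## 3. Fast reconstruction

We now replace the expectation with an empirical mean. We draw independent trees $\mathcal T_1,\dots,\mathcal T_M$ before any label is known, and estimate $x^*$ by
$$\bar x:=\frac1M\sum_{j=1}^Mx^{\mathcal T_j}.$$

**Theorem 3.1.** Suppose that the trees have multiplicity at most $\Delta$ and bias at most $\delta$. Let $\epsilon,\xi\in(0,1)$.

1. For each fixed labelling, $\|\bar x-x^*\|_\infty\le\delta+\epsilon$ with probability at least $1-\xi$, provided that
$$M\ge\frac1{2\epsilon^2}\log\left(\frac{2n}\xi\right). \tag{3}$$
2. With memory and initialisation time $O(Mn\Delta)$, one can add, change or remove a label in worst-case time $O(M\Delta\log(n\Delta))$, and read any entry of $\bar x$ in worst-case time $O(M\log(n\Delta))$.
3. For any $N\le n$, each tree defines a partition of $\mathcal V$ into $N$ groups, independent of the labelling. Let $\tilde x$ be the mean obtained when $x^{\mathcal T_j}$ is evaluated at only one node per group of the $j$-th partition and extended as a constant. Then, for every labelling,
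$$\frac1n\|\tilde x-\bar x\|_2^2\le\frac{4\Delta|\mathcal S|}N.$$

*Proof.* The first claim is Hoeffding's inequality with a union bound over the nodes.

For the second, number the vertices of a tree in preorder, so that each subtree is an interval. The nearest marked ancestor of vertex $i$, possibly $i$ itself, is the marked vertex of largest number $i'\le i$ whose interval ends at or after $i$. Build a balanced binary tree on the numbers, and store in each of its cells the largest right end of a marked interval starting there. Marking, unmarking and this search all take time $O(\log(n\Delta))$. A label concerns at most $\Delta$ vertices per tree.

For the third, sort the nodes by the numbers of their entries, and cut this sequence into $N$ intervals of at most $2n/N$ nodes. The signal $x^{\mathcal T_j}$ can only jump where a marked interval begins or ends. It is thus constant on all but $2\Delta|\mathcal S|$ groups, and the squared error for one tree is at most $4\Delta|\mathcal S|n/N$. We conclude by convexity. ∎

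Let us comment on the setting of [1], where the user gives one label to each of at most $s$ superpixels, chosen among $N_0$.

- The user usually chooses the next superpixel after seeing the result, so the labelling depends on the trees. Replacing $\xi$ by $\xi(2N_0+1)^{-s}$ in (3) covers all such binary labellings at once. By linearity, it also covers all labels in $[0,1]$.
- The cost need not depend on the size of the superpixels. For a superpixel $\mathcal N_\ell$, the nearest ancestor that is a copy of a node of $\mathcal N_\ell$ changes at most $2\Delta|\mathcal N_\ell|$ times along the preorder. If these breakpoints are stored beforehand, an entry of $\bar x$ is obtained with $Ms$ binary searches.
- The estimate approximates the full-resolution decoder itself. Any recovery guarantee for (1) thus carries over to $\bar x$, up to $\delta+\epsilon$ at each node, without assuming that the signal is piecewise constant.

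## 4. Fast construction of the trees

In this section, $\mathcal G$ is undirected and its non-zero weights lie in $[1,U]$. The notation $\widetilde O$ hides powers of the logarithms of $n$, of $U$, and of the inverses of the error parameters.

### 4.1. Estimation of the landmarks

We accept a logarithmic load in exchange for a fast algorithm.

**Lemma 4.1.** Let $\xi\in(0,1/2)$, $T:=\lceil\log_2(n/\xi)\rceil$ and $|\mathcal Q|>16T$. In time $\widetilde O(|\mathcal E|)$, one can compute a non-empty set $\mathcal Z$ with $|\mathcal Z|\le|\mathcal Q|/2$ such that $\max_vf_{\mathcal Q,\mathcal Z}(v)\le16T$ with probability at least $1-2\xi$.

*Proof.* For $\mathcal Z\ne\emptyset$, let $\mathsf G$ be the inverse of the restriction of $\mathsf L$ to $\mathcal V\setminus\mathcal Z$. For $v\notin\mathcal Z$, we have
$$f_{\mathcal Q,\mathcal Z}(v)=(\mathsf G\mathbf 1_{\mathcal Q\setminus\mathcal Z})(v)\,/\,\mathsf G_{vv}.$$
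The denominator is the effective resistance between $v$ and the contracted set $\mathcal Z$, and is at least $1/(nU)$. With high probability and in time $\widetilde O(|\mathcal E|)$, one obtains all numerators within $1/(nU)$ by [20], and all denominators within a factor $1\pm0.1$ by [21]. Comparing the ratio to $8T$ gives a test that accepts all loads above $16T$ and rejects all loads at most $4T$. We make its failure probability at most $\xi/T$.

Start with $\mathcal Z=\emptyset$ and $\mathcal B=\mathcal V$, and set $r:=\lfloor|\mathcal Q|/2T\rfloor$. Repeat the following $T$ times, or until $\mathcal B$ is empty: add $r$ independent uniform elements of $\mathcal B$ to $\mathcal Z$, and keep in $\mathcal B$ only the nodes that the test accepts.

In a fixed ordering, the expected number of elements of $\mathcal B$ that strictly precede all $r$ draws is at most $|\mathcal B|/(r+1)$. The expected total load on $\mathcal B$ is thus at most $2T|\mathcal B|$. In expectation, at most half of $\mathcal B$ has load above $4T$. The probability that all tests are correct and $\mathcal B$ ends non-empty is therefore at most $n2^{-T}\le\xi$. Loads only decrease when $\mathcal Z$ grows, which ends the proof. ∎

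### 4.2. Estimation of the lists

A walk may spend a very long time among nodes that it has already seen. To skip this time, we store a small weighted family of paths of length $2^j$ for each $j$, each made of two stored paths of length $2^{j-1}$. The walks use only these paths, and jump over any path that they have already traversed.

**Lemma 4.2.** Let $\delta\in(0,1/2)$ and $F\ge\log_2(n/\delta)$. Suppose that $\mathcal Z\ne\emptyset$ or $|\mathcal Q|\le F$. In time $\widetilde O(F|\mathcal E|/\delta)$, one can draw a list from each $z\in\mathcal Q$ to $\mathcal Z$, such that every node outside $\mathcal Z$ lies in at most $12F$ lists.

If moreover $\max_vf_{\mathcal Q,\mathcal Z}(v)\le F$, then for every $z\in\mathcal Q$ and every labelling with $\mathcal S\supseteq\mathcal Z$,
$$\left|\mathbb E\,y(\text{first element of }\mathcal S\text{ in the list of }z)-x^*(z)\right|\le\delta. \tag{4}$$

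*Proof.* See Appendix B. ∎

**Theorem 4.3.** Let $\mathcal G$ be undirected with weights in $[1,U]$, and let $\delta\in(0,1/2)$. In time $\widetilde O(|\mathcal E|/\delta)$, one can draw a copy tree with bias at most $\delta$ and multiplicity at most $C\log(n)\log(n/\delta)$.

*Proof.* Let $\delta':=\delta/(2\log_2n)$, $\xi:=\delta'/2$ and $F:=16\lceil\log_2(n/\xi)\rceil$. Starting from $\mathcal Z_0=\mathcal V$, obtain $\mathcal Z_{i+1}$ from Lemma 4.1 with $\mathcal Q=\mathcal Z_i$ as long as $|\mathcal Z_i|>F$, and then take the empty set. There are $H\le\log_2n$ levels. With probability at least $1-\delta/2$, all loads $f_{\mathcal Z_i,\mathcal Z_{i+1}}$ are at most $F$. Draw the lists with Lemma 4.2 and accuracy $\delta'$, independently at each level, and glue them. The multiplicity is at most $12FH$.

Condition on landmarks with loads at most $F$, and fix a labelling. Let $\phi_i(z)$ be the expectation of the first label met from $c(i,z)$ upwards. We show by descending induction that $|\phi_i(z)-x^*(z)|\le(H-i)\delta'$.

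Let $v$ be the first element of $\mathcal S\cup\mathcal Z_{i+1}$ in the list of $z$ at level $i$. If $v\in\mathcal S$, the label met is $x^*(v)$. This is always the case for $i=H-1$. Otherwise, its conditional expectation is $\phi_{i+1}(v)$, because the levels are independent. Hence $|\phi_i(z)-\mathbb E\,x^*(v)|\le(H-i-1)\delta'$. Applying (4) to the values of $x^*$ on $\mathcal S\cup\mathcal Z_{i+1}$ gives $|\mathbb E\,x^*(v)-x^*(z)|\le\delta'$, which completes the induction. The bias is at most $H\delta'+\delta/2\le\delta$. ∎

Combining Theorems 3.1 and 4.3, each with accuracy $\epsilon/2$, gives the following.

**Corollary 4.4.** Let $\mathcal G$ be undirected with weights in $[1,U]$, and let $\epsilon,\xi\in(0,1/2)$. After a preprocessing in time $\widetilde O(|\mathcal E|\epsilon^{-3})$, a structure of size $\widetilde O(n\epsilon^{-2})$ supports the following operations in the stated worst-case times:

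- adding, changing or removing a label, in $O(\epsilon^{-2}\log^4(n/\epsilon\xi))$;
- reading an entry of $\bar x$, in $O(\epsilon^{-2}\log^2(n/\epsilon\xi))$.

For each labelling chosen independently of the structure, $\|\bar x-x^*\|_\infty\le\epsilon$ with probability at least $1-\xi$.

## 5. Discussion and Conclusion

We showed that, on every connected weighted graph, label propagation is an average of piecewise constant signals over groups drawn before the labels. Each node needs to control only $O(\log n)$ of these groups, and this order is optimal. Slightly larger trees can be drawn in nearly linear time, and they give an interactive decoder with polylogarithmic cost.

The method has some limitations. First, it relies on the random walk formula (2), and does not cover the higher-order penalties $z^\intercal g(\mathsf L)z$ allowed in [1]. Second, the graph is fixed and the error is additive, with a cost polynomial in $1/\epsilon$. Third, we have not optimised the constants and logarithmic factors, and we report no experiments. It remains open whether multiplicity $O(\log n)$ can be reached in nearly linear time, and whether the fast construction extends to directed graphs.

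## Appendix A - Proofs of the results of Section 2

*Proof of Lemma 2.3.* Let $\mu$ be a finite measure on the orderings of $\mathcal V$, with total mass $|\mu|$, and let $R$ be a power of two. We claim that there is a set $\mathcal Z$ with $|\mathcal Z|<4R$ such that
$$\mu\{\sigma: v\text{ strictly precedes all of }\mathcal Z\text{ in }\sigma\}\le6|\mu|/R\quad\text{for all }v. \tag{5}$$
For $R=1$, the empty set works. Let $R\ge2$. For a distribution $\pi$ on $\mathcal V$, let $a_\pi(\sigma,v)$ be the $\pi$-mass of the prefix of $\sigma$ that ends at $v$, and set
$$\Phi(\pi,\pi'):=\sum_v\pi'(v)\int(1-a_\pi(\sigma,v))^{R-1}\,d\mu(\sigma).$$
This function is convex in $\pi$ and linear in $\pi'$. The first of $R$ independent draws strictly precedes the others with probability at most $1/R$, so $\Phi(\pi,\pi)\le|\mu|/R$. By the minimax theorem, some $\pi$ satisfies $\Phi(\pi,\pi')\le|\mu|/R$ for all $\pi'$. As $(1-1/R)^{R-1}\ge1/3$, this gives
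$$\mu\{\sigma:a_\pi(\sigma,v)<1/R\}\le3|\mu|/R\quad\text{for all }v.$$

Let $\mathcal Z'$ consist of $2R$ independent draws from $\pi$. Say that $\sigma$ is *served* if $\mathcal Z'$ meets its shortest prefix of mass at least $1/R$. An ordering is unserved with probability at most $\mathrm e^{-2}<1/4$. We fix $\mathcal Z'$ so that the unserved orderings have mass at most $|\mu|/4$.

If $v$ strictly precedes all of $\mathcal Z'$ in a served ordering, then $a_\pi(\sigma,v)<1/R$. The served orderings thus contribute at most $3|\mu|/R$ to (5). By induction, applied to the unserved orderings with $R/2$, fewer than $2R$ additional nodes bring their contribution down to $3|\mu|/R$. This proves (5).

For $r\le48$, any single node satisfies the lemma. Otherwise, take $R\in(r/8,r/4]$, and let $\mu$ be the sum over $z\in\mathcal Q$ of the distributions of the order of first visits from $z$. ∎

*Proof of Theorem 2.5.* Start from $\mathcal Z_0=\mathcal V$. While $|\mathcal Z_i|>96$, obtain $\mathcal Z_{i+1}$ from Lemma 2.3 with $\mathcal Q=\mathcal Z_i$ and $r=|\mathcal Z_i|/2$. Then take the empty set. There are $H\le\log_2n$ levels, and all loads $f_{\mathcal Z_i,\mathcal Z_{i+1}}$ are at most $96$.

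Draw all the lists from independent random walks and glue them. By the strong Markov property, the walks met from $c(0,u)$ to the root concatenate into a random walk started at $u$, run until it has seen every node at least once. Deleting repeated nodes within each piece does not change the order of first visits. Hence $\sigma_u$ has the required distribution, which we denote by $\nu_u$.

The number of copies of $v$ is a sum of independent Bernoulli variables, with mean $\sum_if_{\mathcal Z_i,\mathcal Z_{i+1}}(v)\le96\log_2n$. By Chernoff's inequality, it exceeds $192\log_2n$ with probability at most $\exp(-32\log_2n)\le n^{-2}$. The multiplicity is thus at most $192\log_2n$ on an event of probability at least $1-1/n$.

It remains to remove the exceptional event without creating a bias. Let $\nu_u'$ be the distribution of $\sigma_u$ conditioned on the good event. We have $\nu_u\ge(1-1/n)\nu_u'$, so $\nu_u'':=n\nu_u-(n-1)\nu_u'$ is a probability distribution on the orderings that start at $u$.

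Draw the tree conditioned on the good event. Independently, draw one node $u$ uniformly and an ordering from $\nu_u''$. Hang this ordering from the root as a new chain, and move the entry of $u$ to the bottom of this chain. Each node gains one copy, and for every node $u$ the distribution of $\sigma_u$ is now $(1-1/n)\nu_u'+\nu_u''/n=\nu_u$. The last assertion follows from (2). ∎

*Proof of Theorem 2.6.* The nodes are the binary strings of length $d$. Two strings whose longest common prefix has length $j$ are joined with weight $B^j$, where $B:=2n^4$. A *cluster* is the set of strings with a given prefix.

Let $\mathcal C$ be a cluster with a prefix of length $j\ge1$, and let $u,v\in\mathcal C$ and $v'\notin\mathcal C$. From any node of $\mathcal C\setminus\{v\}$, the edge to $v$ has weight at least $B^j$, and the edges leaving $\mathcal C$ have total weight at most $nB^{j-1}$. The walk from $u$ thus visits $v'$ before $v$ with probability at most $n/B$. Labelling $v$ with $0$ and $v'$ with $1$ shows that the same bound holds in $\sigma_u$. By a union bound over the triples, with probability at least $1/2$, every $\sigma_u$ exhausts each cluster containing $u$ before leaving it. Fix such a tree.

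Let $\pi(u,v)$ be the lowest copy of $v$ on the path from the entry of $u$ to the root, and let $\mathcal A(\mathcal C):=\{\pi(u,v):u,v\in\mathcal C\}$. Split $\mathcal C$ into its two subclusters $\mathcal C_0$ and $\mathcal C_1$. The sets $\mathcal A(\mathcal C_0)$ and $\mathcal A(\mathcal C_1)$ are disjoint. Take a vertex of smallest depth in their union, say $\pi(u,v)$ with $u,v\in\mathcal C_0$. The vertices $\pi(u,v')$, $v'\in\mathcal C_1$, lie strictly above it, hence outside the union. Therefore
$$|\mathcal A(\mathcal C)|\ge|\mathcal A(\mathcal C_0)|+|\mathcal A(\mathcal C_1)|+|\mathcal C|/2.$$
By induction, the tree contains at least $n+nd/2$ copies. ∎

*Proof of Proposition 2.7.* Let $\mathcal S=\{1,\dots,d\}\times\{1,\dots,b\}$. Add one node for each tuple $u\in\{1,\dots,b\}^d$, joined to the $d$ nodes $(i,u_i)$. The graph is connected, $n\le2b^d$, and $x^*(u)=\frac1d\sum_iy(i,u_i)$. If $y$ is uniform on $\{0,1\}^{\mathcal S}$, two tuples at Hamming distance $t$ satisfy $\mathbb E(x^*(u)-x^*(u'))^2=t/(2d^2)$.

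At most $\beta:=2^db^{d/2}$ tuples lie within distance $d/2$ of a given one. The groups with fewer than $2\beta$ tuples contain at most $2\beta N\le b^d/2$ tuples in total. In any other group, two independent uniform tuples are at mean distance at least $d/4$. The expected variance of $x^*$ over the tuples of such a group is thus at least $1/(16d)$. The expected squared distance from $x^*$ to the piecewise constant signals is then at least $b^d/(32d)\ge n/(64d)$, and some $y$ reaches this value. ∎

## Appendix B - Proof of Lemma 4.2

We describe the algorithm, establish two properties of harmonic functions, and then prove the lemma. We will use the following inequality.

**Lemma B.1 (Theorem 1.2, [22]).** Let $(\mathsf Y_i)$ be a martingale of symmetric $d\times d$ matrices with $\mathsf Y_0=0$. Suppose that, almost surely, its increments have norm at most $R$ and the sum of their conditional second moments has norm at most $V$. Then
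$$\mathbb P\Big(\max_i\|\mathsf Y_i\|_2\ge t\Big)\le2d\exp\left(-\frac{t^2/2}{V+Rt/3}\right).$$

### B.1. The algorithm

**Path systems.** A path system $\mathcal P$ of length $t$ is a finite family of paths $e=(v_0,\dots,v_t)$ with weights $w_e\ge0$. Consecutive nodes are adjacent or equal. Each path has two orientations, which we count as distinct even for a palindrome. Let $d(v)$ be the total weight of the oriented paths starting at $v$. The *$\mathcal P$-walk* at $v$ chooses one of them with probability proportional to its weight, traverses it, and repeats.

The system $\mathcal P_0$ consists of the edges of $\mathcal G$ with their weights, and of the paths $(v,v)$ with weights $\mathsf D_{vv}/2$. Its degrees are $d_0(v)=2\mathsf D_{vv}\in[2,2nU]$. Its walk is the lazy random walk, which has the same order of first visits as $(X_t)$. The *score* of a path is
$$r_e:=\frac1{d_0(v_0)}+\frac1{d_0(v_t)}+\rho_e,\qquad \rho_e:=\frac1t\sum_{i:\,v_{i-1}\ne v_i}\frac1{\mathsf W_{v_{i-1}v_i}}.$$
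We have $r_e\le2$. The total score is
$$\Gamma:=\sum_ew_er_e=\sum_v\frac{d(v)}{d_0(v)}+\sum_ew_e\rho_e.$$
For $\mathcal P_0$, it equals $\Gamma_0:=n+|\mathcal E|$.

**Squaring.** For each node $v$ and each ordered pair $(\alpha,\alpha')$ of oriented paths starting at $v$, possibly equal, the square of $\mathcal P$ contains the reverse of $\alpha$ followed by $\alpha'$, with weight $w_\alpha w_{\alpha'}/(2d(v))$. One step of its walk is two steps of the $\mathcal P$-walk, and the degrees do not change. The new path has $\rho=(\rho_\alpha+\rho_{\alpha'})/2$, so $\Gamma$ does not change either.

**Thinning.** Let $c_0$ be a small absolute constant. Let $\kappa\le1/8$ be the largest power of $1/2$ such that
$$\kappa\Lambda^4\le c_0\delta,\qquad\text{where }\Lambda:=\log(nU/\kappa). \tag{6}$$
Then $1/\kappa=\widetilde O(1/\delta)$. A path is *light* if $0<w_er_e<\kappa$. To thin a system, we replace the weight of a light path by $0$ or $2w_e$, with equal probabilities, until no path is light. Paths of zero weight are then discarded. Equivalently, each path is kept independently with probability $2^{-i}$ and given weight $2^iw_e$, where $i\ge0$ is the least integer with $2^iw_er_e\ge\kappa$. A thinned system has at most $\Gamma/\kappa$ paths.

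Let $J:=\lceil\log_2(2n^3U)\rceil$. In round $j=1,\dots,J$, we obtain $\mathcal P_j$ by thinning the square of $\mathcal P_{j-1}$. A path is stored as two pointers, together with its ends, its weight and its $\rho$. We abort unless each $\mathcal P_j$ satisfies
$$\tfrac34d_0\le d\le\tfrac43d_0\quad\text{and}\quad\Gamma\le\tfrac43\Gamma_0. \tag{7}$$

The square is never written down. The score of the pair $(\alpha,\alpha')$ is $s_\alpha+s_{\alpha'}$, where $s_\alpha:=\rho_\alpha/2+1/d_0(\text{last node of }\alpha)$. At each node, we sort the oriented paths into $O(\Lambda^2)$ classes in which $w_\alpha$ and $s_\alpha$ vary by a factor at most $2$. Within a pair of classes, the probabilities of being kept agree up to a constant factor. We draw candidates at a common dominating rate by geometric jumps, and correct by rejection. The number of candidates in a round is a sum of independent Bernoulli variables with mean $O(\Gamma_0/\kappa)$. We abort if it exceeds $C\Gamma_0/\kappa$, which has probability at most $2^{-1/\kappa}\le\kappa$. All the rounds thus take time $\widetilde O(|\mathcal E|/\delta)$.

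**Drawing the lists.** From each $z\in\mathcal Q$, we run an independent $\mathcal P_J$-walk until its list is complete. We open its paths recursively, and skip any stored oriented path that this walk has already traversed. Skipping does not change the list. We abort if a walk uses more than $C\Lambda$ paths of $\mathcal P_J$, or if a node outside $\mathcal Z$ enters more than $12F$ lists.

A walk opens an oriented path at most once, and only if the first node of this path is in its list and outside $\mathcal Z$. Each of the $O(J\Gamma_0/\kappa)$ stored paths is therefore opened $O(F)$ times. The total time is $\widetilde O(F|\mathcal E|/\delta)$.

If we abort, we return lists that go directly to a node of $\mathcal Z$, or arbitrary lists if $\mathcal Z=\emptyset$. The first assertion of Lemma 4.2 thus always holds. It remains to prove (4).

### B.2. Stability of harmonic functions

Fix a path system and a labelling $(\mathcal S,y)$. We associate with them a network of *links*. A path that avoids $\mathcal S$ gives one link between its ends. A path that meets $\mathcal S$ gives, for each of its ends $u\notin\mathcal S$, a link from $u$ to the first node of $\mathcal S$ met from this end. Links inherit the weight of their path.

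For a link $a=(u,v)$, we write $\nabla_ah:=h(u)-h(v)$, and we let $\mathbf b_a^\pm$ be the restriction of $\mathbf 1_u\pm\mathbf 1_v$ to $\mathcal V\setminus\mathcal S$. On this set, let $\mathsf D_{\mathcal P}:=\mathrm{diag}(d)$, and let $(\mathsf W_{\mathcal P})_{uv}$ be the total weight of the oriented paths from $u$ to $v$ that avoid $\mathcal S$. Then
$$\mathsf K_\pm:=\mathsf D_{\mathcal P}\pm\mathsf W_{\mathcal P}=\sum_aw_a\,\mathbf b_a^\pm(\mathbf b_a^\pm)^\intercal .$$

Suppose that $\mathsf K_-$ is invertible, with inverse $\mathsf G$. Let $h(u)$ be the expected first label met by the $\mathcal P$-walk from $u$. It equals $y$ on $\mathcal S$ and is harmonic elsewhere for the network of links. For a set $\mathcal R\subseteq\mathcal V$, define
$$\phi:=\sum_{z\in\mathcal R}h(z),\qquad\psi:=\mathsf G\mathbf 1_{\mathcal R\setminus\mathcal S},\qquad\Sigma_e:=w_e\sum_{a\text{ link of }e}|\nabla_a\psi|\,|\nabla_ah|,$$
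where $\psi\ge0$ is extended by zero on $\mathcal S$. The number $\Sigma_e$ measures the influence of $e$ on $\phi$. The first property is that the total influence is only logarithmic.

**Lemma B.2.** If the links have total weight at most $\Omega$, then
$$\sum_e\Sigma_e\le2(\phi+2)\log\big((1+n)(1+\Omega\|\psi\|_\infty)\big).$$

*Proof.* Set $\bar h:=h+1/n$, $\bar\psi:=\psi+1/\Omega$ and $\chi:=\log(\bar h/\bar\psi)$. Along each link $a=(u,v)$, send from $u$ to $v$ the flow
$$\varphi_a:=w_a\big(\bar\psi(u)\bar h(v)-\bar\psi(v)\bar h(u)\big)=w_a\big(\bar h(u)\nabla_a\psi-\bar\psi(u)\nabla_ah\big).$$
It has the sign of $\chi(v)-\chi(u)$.

The net outflow $o(u)$ equals $\bar h(u)\mathbf 1_{\mathcal R}(u)$ for $u\notin\mathcal S$. For $u\in\mathcal S$, it is at most $1/\Omega$ times the weight of the links at $u$. A link has at most one end in $\mathcal S$, so the positive outflows sum to at most $\phi+2$. As all the outflows sum to zero,
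$$\sum_{a=(u,v)}\varphi_a\,(\chi(v)-\chi(u))=\sum_uo(u)(\max\chi-\chi(u))\le(\phi+2)(\max\chi-\min\chi). \tag{8}$$
The last factor is at most the logarithm in the statement.

Consider a link with $\nabla_a\psi\,\nabla_ah<0$. Orient it so that $p:=\bar h(u)/\bar h(v)<1$ and $p':=\bar\psi(v)/\bar\psi(u)<1$. We have $(1-p)(1-p')\le(1-pp')^2\le(1-pp')\log(1/pp')$. Multiplying by $w_a\bar\psi(u)\bar h(v)$ yields
$$w_a|\nabla_a\psi\,\nabla_ah|\le\varphi_a\,(\chi(v)-\chi(u)).$$
All the terms on the left of (8) are nonnegative, so (8) bounds the contribution of these links. The other links contribute the same amount. Indeed, $\sum_aw_a\nabla_a\psi\,\nabla_ah=0$, because $\psi$ vanishes on $\mathcal S$ and $h$ is harmonic elsewhere. ∎

The second property describes one step of the thinning.

**Lemma B.3.** Let $e$ be a path whose links satisfy $w_e(\mathbf b_a^-)^\intercal\mathsf G\,\mathbf b_a^-\le2\kappa$. Multiply $w_e$ by $1+\eta$, where $\eta$ is a uniform sign, and let $\phi'$ be the new value of $\phi$. Then
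$$|\phi'-\phi|\le2\Sigma_e\quad\text{and}\quad|\mathbb E\,\phi'-\phi|\le8\kappa\Sigma_e.$$
Suppose furthermore that, for every $u\notin\mathcal S$, the probabilities that the $\mathcal P$-walk from $z$ visits $u$ before $\mathcal S$ sum over $z\in\mathcal R$ to at most $B$. Then $\Sigma_e\le8\kappa B$.

*Proof.* Let $\mathsf B$ have the vectors $\mathbf b^-_a$ of the links of $e$ as columns. There are at most two. Let $\nabla h$ and $\nabla\psi$ collect the corresponding differences, and set $\mathsf R:=w_e\mathsf B^\intercal\mathsf G\mathsf B$. We have $\|\mathsf R\|_2\le4\kappa\le1/2$, so the new matrix $\mathsf K_-+\eta w_e\mathsf B\mathsf B^\intercal$ is invertible. The new harmonic function $h'$ satisfies $(\mathsf K_-+\eta w_e\mathsf B\mathsf B^\intercal)(h'-h)=-\eta w_e\mathsf B\nabla h$. Therefore
$$\phi'-\phi=-\eta w_e\nabla\psi^\intercal(\mathsf I+\eta\mathsf R)^{-1}\nabla h=\sum_{i\ge0}(-\eta)^{i+1}w_e\nabla\psi^\intercal\mathsf R^i\nabla h. \tag{9}$$

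We claim that the $i$-th term is at most $(4\kappa)^i\Sigma_e$ in absolute value. This is clear with one link. With two links, both end in $\mathcal S$. If they start at $u_1$ and $u_2$, then $\nabla\psi=(\psi(u_1),\psi(u_2))^\intercal\ge0$ and $\mathsf R_{ab}=w_e\mathsf G_{u_au_b}\ge0$. The walk on the links goes from $u_b$ to $u_a$ before $\mathcal S$ with probability $\mathsf G_{u_bu_a}/\mathsf G_{u_au_a}$. As $\psi$ is nonnegative and superharmonic, we get $\psi(u_a)\mathsf G_{u_au_b}\le\mathsf G_{u_au_a}\psi(u_b)$. Hence $\nabla\psi^\intercal\mathsf R\le4\kappa\nabla\psi^\intercal$ entrywise, and the claim follows by iteration. The first two bounds follow from (9), whose term $i=0$ has mean zero.

For the last bound, let $\zeta:=\mathsf G\mathbf b_a^-$ for a link $a=(u,v)$, extended by zero on $\mathcal S$. We have $\zeta(u)\ge0\ge\zeta(v)$ and $\zeta(u)-\zeta(v)\le2\kappa/w_e$. Moreover, $\zeta$ is harmonic outside $\mathcal S\cup\{u,v\}$. Thus $|\zeta(z)|$ is at most $2\kappa/w_e$ times the probability of reaching $\{u,v\}\setminus\mathcal S$ from $z$ before $\mathcal S$. As $\nabla_a\psi=\sum_{z\in\mathcal R}\zeta(z)$, we obtain $w_e|\nabla_a\psi|\le4\kappa B$. We conclude with $|\nabla_ah|\le1$. ∎

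### B.3. Proof of (4)

Fix $z\in\mathcal Q$ and a labelling $(\mathcal S,y)$ with $\mathcal S\supseteq\mathcal Z$. During the construction, we follow the quantity $\phi$ for several *tests*.

- The *main test* is $(\mathcal S,y)$ with $\mathcal R=\{z\}$. Its initial value is $x^*(z)$. We set $B:=1$.
- For each $v\notin\mathcal Z$, the *load test* labels $v$ with $1$ and $\mathcal Z$ with $0$, and has $\mathcal R=\mathcal Q$. Here $\phi$ is the load of $v$ for the current walk, and its initial value is at most $F$. We set $B:=2F$.

Squaring changes none of these values.

For the analysis, we thin a square with $E$ paths in $E\theta$ steps. Each step picks one of the $E$ paths uniformly and, if it is light, doubles or cancels its weight. Under (7), $E\le(3\Gamma_0/\kappa)^2$. A given path is still light at the end with probability at most $(1-\frac1{2E})^{E\theta}\le\mathrm e^{-\theta/2}$. We can thus choose an integer $\theta\le C\Lambda$ such that a round is unfinished with probability at most $\kappa$.

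We stop the process when a round is unfinished, or as soon as one of the following conditions fails.

- **(a)** The degree matrix on all of $\mathcal V$, the number $\Gamma$, and the matrices $\mathsf K_\pm$ of $\mathcal S$ and of all the sets $\mathcal Z\cup\{v\}$, $v\in\mathcal V$, stay within a factor $1\pm\frac1{4J}$ of their values at the start of the current thinning, in the semidefinite order.
- **(b)** Every load test satisfies $\phi\le2F$.

All the estimates below concern the states before this stopping time.

**[Bounding the effect of a light path].** We have $(1-\frac1{4J})^J\ge\frac34$ and $(1+\frac1{4J})^J\le\frac43$, so (a) implies (7). Consider any of the sets in (a), and write $\mathsf D_0$ and $\mathsf G_0$ for its matrices $\mathsf D_{\mathcal P}$ and $\mathsf G$ in $\mathcal P_0$.

Squaring replaces $\mathsf W_{\mathcal P}$ by $\mathsf W_{\mathcal P}\mathsf D_{\mathcal P}^{-1}\mathsf W_{\mathcal P}\succeq0$, and $\mathsf W_{\mathcal P_0}\succeq0$ by laziness. Hence (a) gives $\mathsf K_+\succeq\frac34\mathsf D_0$ at all times. We now use the identity
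$$(\mathsf D_{\mathcal P}-\mathsf W_{\mathcal P}\mathsf D_{\mathcal P}^{-1}\mathsf W_{\mathcal P})^{-1}=\tfrac12\mathsf K_-^{-1}+\tfrac12\mathsf K_+^{-1}.$$
By induction, throughout round $j$, the matrix $\mathsf K_-$ is invertible and
$$\mathsf G\preceq\left(1-\tfrac1{4J}\right)^{-j}\left(2^{-j}\mathsf G_0+\tfrac43\mathsf D_0^{-1}\right)\preceq2\left(2^{-j}\mathsf G_0+\mathsf D_0^{-1}\right). \tag{10}$$

For a link $a$ of a path $e$, the number $(\mathbf b_a^-)^\intercal\mathsf G_0\mathbf b_a^-$ is the effective resistance between the ends of $a$ in $\mathcal G$, with the labelled set contracted. It is at most the sum $2^j\rho_e$ of the resistances along $e$. Therefore
$$(\mathbf b_a^-)^\intercal\mathsf G\,\mathbf b_a^-\le2r_e\quad\text{and}\quad(\mathbf b_a^+)^\intercal\mathsf K_+^{-1}\mathbf b_a^+\le3r_e. \tag{11}$$
In particular, Lemma B.3 applies to every light path.

**[Controlling condition (a)].** Take one of the quantities in (a) and one round. Normalise the quantity by its value at the start of the thinning, so that it starts at $\mathsf I$. It is a sum of positive semidefinite contributions $\mathsf C_e$, one per path, and a step on a light path adds $\pm\mathsf C_e$. It is thus a martingale.

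By (7) and (11), $\|\mathsf C_e\|_2\le6\kappa$ for a light path. The conditional second moment of a step is then at most $\frac{6\kappa}E\sum_e\mathsf C_e\preceq\frac{12\kappa}E\mathsf I$. We apply Lemma B.1 to the stopped martingale, with $R=6\kappa$, $V=12\kappa\theta$ and $t=1/(4J)$. As $J\le C\Lambda$, this quantity violates (a) in this round with probability at most
$$2n\exp\left(-\frac c{\kappa\Lambda^3}\right). \tag{12}$$

**[Controlling the tests].** By (10), the entries of $\mathsf G$ are at most $2n$, so $\|\psi\|_\infty\le2n^2$. By (7), the links have total weight at most $3n^2U$. Every test satisfies $\phi\le B$ and $B\ge1$, so Lemma B.2 gives
$$\sum_e\Sigma_e\le C\Lambda B.$$
The last hypothesis of Lemma B.3 is trivial for the main test. For the load tests, it follows from (b), because a visit to $u$ before $\mathcal Z\cup\{v\}$ is a visit to $u$ before $\mathcal Z$. Hence $\Sigma_e\le8\kappa B$ for every light path.

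By Lemma B.3, a step changes $\phi$ by at most $16\kappa B$. The conditional mean of this change is at most $C\kappa\Lambda B/E$ in absolute value, and its conditional second moment is at most $C\kappa\Lambda B^2/E$. Summing over the $E\theta$ steps of each of the $J$ rounds, we obtain for the stopped process
$$\sum|\text{conditional means}|\le C\kappa\Lambda^3B,\qquad\sum\text{conditional second moments}\le C\kappa\Lambda^3B^2. \tag{13}$$

For a load test, the first sum is at most $F/2$ when $c_0$ is small. To violate (b), the martingale part of $\phi$ must then exceed $F/2$. By Lemma B.1 in dimension one, the probability of this event is also bounded by (12).

There are $O(nJ)$ events of these two kinds. By (6), each has probability at most $2n(\kappa/nU)^{c/c_0}$. For $c_0$ small enough, the process is thus stopped early with probability at most $C\kappa\Lambda$.

**[Controlling the final walks].** Suppose that the process was not stopped. We have $\mathsf G_0\preceq n^2\mathsf I\preceq2^J\mathsf D_0^{-1}$. By (10) and (7), the system $\mathcal P_J$ satisfies $\mathsf K_-\succeq\frac14\mathsf D_0\succeq\frac16\mathsf D_{\mathcal P}$ for every set in (a). The symmetric matrix $\mathsf D_{\mathcal P}^{-1/2}\mathsf W_{\mathcal P}\mathsf D_{\mathcal P}^{-1/2}$ has nonnegative entries, so its norm is its largest eigenvalue, which is at most $5/6$.

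A walk thus avoids the set during $i$ paths with probability at most $\sqrt{2n^2U}\,(5/6)^i$. We apply this to $\mathcal Z$, or to all the singletons if $\mathcal Z=\emptyset$. With probability at least $1-\kappa$, all the lists are complete after $C\Lambda$ paths.

Given $\mathcal P_J$, the number of lists that contain $v\notin\mathcal Z$ is a sum of independent Bernoulli variables, with mean at most $2F$ by (b). By Chernoff's inequality, some node exceeds $12F$ with probability at most $n2^{-12F}\le\delta/4$.

**[Finishing the proof].** Let $\phi_{\rm end}\in[0,1]$ be the final value of the main test in the stopped process. By (13), $|\mathbb E\,\phi_{\rm end}-x^*(z)|\le C\kappa\Lambda^3$.

If the process was not stopped early, let $Y$ be the first label met by the untruncated $\mathcal P_J$-walk from $z$. Otherwise, let $Y:=\phi_{\rm end}$. In both cases the conditional expectation of $Y$ is $\phi_{\rm end}$. The label in (4) equals $Y$ unless the process stops early or the algorithm aborts, which has probability at most $C\kappa\Lambda+\delta/4$. The left-hand side of (4) is therefore at most $C\kappa\Lambda^3+\delta/4$. By (6), this is at most $\delta$ when $c_0$ is small enough. ∎

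## References

[1] G. Puy and P. Pérez, "Structured sampling and fast reconstruction of smooth graph signals," arXiv:1705.02202, 2017.

[2] G. Puy, N. Tremblay, R. Gribonval, and P. Vandergheynst, "Random sampling of bandlimited signals on graphs," *Appl. Comput. Harmon. Anal.*, 2018.

[3] X. Zhu, Z. Ghahramani, and J. Lafferty, "Semi-supervised learning using Gaussian fields and harmonic functions," *ICML*, 2003.

[4] L. Grady, "Random walks for image segmentation," *IEEE Trans. Pattern Anal. Mach. Intell.*, 2006.

[5] L. Grady and A. K. Sinop, "Fast approximate random walker segmentation using eigenvector precomputation," *CVPR*, 2008.

[6] A. Loukas, "Graph reduction with spectral and cut guarantees," *J. Mach. Learn. Res.*, 2019.

[7] D. B. Wilson, "Generating random spanning trees more quickly than the cover time," *STOC*, 1996.

[8] Y. Y. Pilavcı, P.-O. Amblard, S. Barthelmé, and N. Tremblay, "Graph Tikhonov regularization and interpolation via random spanning forests," *IEEE Trans. Signal Inf. Process. Netw.*, 2021.

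[9] D. Durfee, Y. Gao, G. Goranci, and R. Peng, "Fully dynamic spectral vertex sparsifiers and applications," *STOC*, 2019.

[10] K. Axiotis, A. Mądry, and A. Vladu, "Faster sparse minimum cost flow by electrical flow localization," *FOCS*, 2021.

[11] "Incremental all-pairs effective resistance in almost-linear time," arXiv:2612.24247, 2026.

[12] R. Peng, S. Sachdeva, J. Yang, and Y. Zhao, "Fully dynamic random-walk quantities on undirected expanders and κ-uniform directed graphs," arXiv:2610.17712, 2026.

[13] Z. Jiang, K. Munagala, and K. Wang, "Approximately stable committee selection," *STOC*, 2020.

[14] E. Cohen, "Size-estimation framework with applications to transitive closure and reachability," *J. Comput. Syst. Sci.*, 1997.

[15] B. Haeupler, D. E. Hershkowitz, and G. Zuzic, "Adaptive-adversary-robust algorithms via small copy tree embeddings," *ESA*, 2022.

[16] R. Peng and D. A. Spielman, "An efficient parallel solver for SDD linear systems," *STOC*, 2014.

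[17] D. Cheng, Y. Cheng, Y. Liu, R. Peng, and S.-H. Teng, "Spectral sparsification of random-walk matrix polynomials," arXiv:1502.03496, 2015.

[18] R. Kyng, J. Pachocki, R. Peng, and S. Sachdeva, "A framework for analyzing resparsification algorithms," *SODA*, 2017.

[19] A. Schild, S. Rao, and N. Srivastava, "Localization of electrical flows," *SODA*, 2018.

[20] D. A. Spielman and S.-H. Teng, "Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems," *SIAM J. Matrix Anal. Appl.*, 2014.

[21] D. A. Spielman and N. Srivastava, "Graph sparsification by effective resistances," *SIAM J. Comput.*, 2011.

[22] J. A. Tropp, "Freedman's inequality for matrix martingales," *Electron. Commun. Probab.*, 2011.
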